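\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newtheorem{exa}{Example}[section]

\begin{document}
\title{Trust-region and $p$-regularized subproblems: a sharp gradient inequality below the local nonglobal minimum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang, Song and Xia proved that the trust-region subproblem has no KKT value strictly between its global minimum and its local nonglobal minimum. We strengthen this to an inequality: a feasible point that lies $\gamma$ below the local nonglobal minimum and has KKT residual $\varepsilon$ is within $\varepsilon^2/(2\gamma)+\varepsilon^4/(16\gamma^3)$ of the global minimum. The bound depends on neither the dimension nor the spectrum, and it is best possible for every $\gamma$ and $\varepsilon$. The same inequality is proved for the $p$-regularized subproblem, for all $p>2$ and for sums of such regularization terms. We also disprove their conjecture on the Celis-Dennis-Tapia subproblem: in the worst case, $\Theta(n^2)$ KKT values lie below its smallest local nonglobal minimum.
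\end{abstract}

\section{Introduction}\label{sec1}
Each iteration of a trust-region method calls for the minimum of a quadratic function on a ball. The global minimizers of this trust-region subproblem (TRS) were characterized by Gay \cite{G81}, Sorensen \cite{S82}, and Mor\'e and Sorensen \cite{M83}. In 1994, Mart\'inez \cite{M94} showed that there is room for only one further local minimizer, and in 2020 Wang and Xia \cite{WX20} characterized it. Replacing the ball by a penalty $\frac{\sigma}{p}\|x\|^p$ gives the $p$-regularized subproblem ($p$-RS), whose case $p=3$ is the Nesterov-Polyak subproblem \cite{N06}. Its local minimizers were described by Hsia, Sheu and Yuan \cite{Hsia17}. Local nonglobal minimizers of more general problems are studied in \cite{AZY24,SXL21}.

The objective values of the remaining stationary points are studied in \cite{G80,LPR98,CDL19}. The work closest to ours is that of Wang, Song and Xia \cite{WSX}. For both (TRS) and ($p$-RS), they proved that the local nonglobal minimum is the second smallest stationary value. They conjectured that the smallest local nonglobal minimum has the same property for the Celis-Dennis-Tapia (CDT) subproblem \cite{C85} and for quadratic optimization with a quartic constraint. Their proof compares the multipliers of two exact stationary points, so it says nothing about a point whose residual is small but nonzero.

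Approximate stationary points are the subject of Kurdyka-{\L}ojasiewicz inequalities. In 2022, Jiang and Li \cite{JL22} determined the exponents of these inequalities at the global minimizers of (TRS). In 2026, Chen, Pan and Qi \cite{CPQ26} treated general points of a sphere, and Wu and Xia \cite{WX26} treated minimizers on arbitrary quadrics. For nonconvex problems these inequalities are local, with a neighborhood and a constant that depend on the instance. They do not control the range of values between the two minima.

In this paper, we prove one inequality that covers this whole range. Let $f^*$ be the global minimum of (TRS), $\bar x$ its local nonglobal minimizer, and $\varepsilon(x)$ the KKT residual defined in \eqref{res} below. Then every feasible $x$ with $\gamma=f(\bar x)-f(x)>0$ satisfies
\begin{equation}\label{intro}
f(x)-f^*\le\frac{\varepsilon(x)^2}{2\gamma}+\frac{\varepsilon(x)^4}{16\gamma^3}.
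\end{equation}
The absence of intermediate KKT values, proved in \cite{WSX}, is the case $\varepsilon(x)=0$. No smaller function of $\gamma$ and $\varepsilon(x)$ can be put on the right-hand side. One consequence is that, at every feasible point,
\[
\min\{f(x)-f^*,\ f(\bar x)-f(x)\}\le\tfrac12\sqrt{1+\sqrt2}\;\varepsilon(x),
\]
again with the best constant. The point $\bar x$ need only satisfy the second-order necessary condition, and a version holds for every KKT point $\bar x$. We extend \eqref{intro} to ($p$-RS) with constants independent of $p$, allowing several powers at once, as in cubic-quartic regularization. Finally, we disprove both parts of the conjecture in \cite{WSX} and find the exact order of its failure for (CDT).

Section \ref{sec2} fixes the notation and recalls the known facts. Sections \ref{sec3} and \ref{sec4} prove the inequality for (TRS) and ($p$-RS), respectively. Section \ref{sec5} treats the conjecture, and Section \ref{sec6} lists some open questions.

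\section{Preliminaries}\label{sec2}
Throughout, $Q\in\mathbb R^{n\times n}$ is symmetric, $c\in\mathbb R^n$, $\|\cdot\|$ is the Euclidean norm, and $f(x)=\frac12x^TQx+c^Tx$.

\subsection{Stationary points of (TRS)}
We write $f^*$ for the optimal value of
\[
({\rm TRS})\qquad\min\{f(x):\ \|x\|\le1\}.
\]
A feasible $\bar x$ is a KKT point if, for some $\bar\lambda\ge0$,
\[
H\bar x+c=0,\qquad\bar\lambda(\|\bar x\|^2-1)=0,\qquad\text{where }H=Q+\bar\lambda I.
\]
Expanding the Lagrangian at $\bar x$ gives, with $d=x-\bar x$,
\begin{equation}\label{idT}
\gamma(x):=f(\bar x)-f(x)=-\frac12d^THd-\frac{\bar\lambda}{2}(1-\|x\|^2).
\end{equation}
We say that a feasible $x$ is \emph{below} $\bar x$ if $\gamma(x)>0$. We call $\bar x$ a \emph{second-order point} if either $\|\bar x\|=1$ and $H$ is positive semidefinite on $\bar x^\perp$, or $\|\bar x\|<1$ and $H\succeq0$. Every local minimizer is a second-order point.

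The \emph{KKT residual} $\varepsilon(x)\ge0$ of a feasible point is defined by
\begin{equation}\label{res}
\varepsilon(x)^2=\|\nabla f(x)\|^2-(x^T\nabla f(x))^2
=\min_{\lambda\in\mathbb R}\left\{\|\nabla f(x)+\lambda x\|^2+\lambda^2(1-\|x\|^2)\right\}.
\end{equation}
On the sphere it is the norm of the tangential gradient. It never exceeds the distance from $-\nabla f(x)$ to the normal cone of the ball at $x$, so our bounds also hold with that distance in place of $\varepsilon(x)$. In particular, $\varepsilon$ vanishes at KKT points.

\subsection{Stationary points of ($p$-RS)}
We consider the slightly more general problem
\[
(p\text{-RS})\qquad\min_{x\in\mathbb R^n}\ g(x)=f(x)+\phi(\|x\|),\qquad
\phi(r)=\sum_{j=1}^k\frac{\sigma_j}{p_j}r^{p_j},
\]
where $k\ge1$, $\sigma_j>0$ and $p_j>2$. The usual problem has $k=1$. Since $g$ is coercive, its minimum $g^*$ is attained. For a critical point $\bar x$, put
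\[
\bar r=\|\bar x\|,\qquad\bar\lambda=\sum_j\sigma_j\bar r^{\,p_j-2},\qquad H=Q+\bar\lambda I,
\]
\[
B(r)=\phi(r)-\phi(\bar r)-\frac{\bar\lambda}{2}(r^2-\bar r^2).
\]
Then $H\bar x+c=0$. Writing $d=x-\bar x$ and $x=ru$ with $r\ge0$, $\|u\|=1$, we obtain
\begin{equation}\label{idP}
\gamma(x):=g(\bar x)-g(x)=-\frac12d^THd-B(r),\qquad\nabla g(x)=Hd+B'(r)u.
\end{equation}
Here $B'(r)=\sum_j\sigma_jr(r^{p_j-2}-\bar r^{\,p_j-2})$. Thus $B'(0)=B'(\bar r)=B(\bar r)=0$, $B'<0$ on $(0,\bar r)$, $B'>0$ on $(\bar r,\infty)$, and $B\ge0$. As before, $x$ is \emph{below} $\bar x$ if $\gamma(x)>0$, and $\bar x$ is a \emph{second-order point} if $\nabla^2g(\bar x)\succeq0$.

The result to be strengthened is the following. Our inequalities are proved without it.
\begin{lem}[\cite{WSX}, Theorems 3.1 and 4.1]\label{lem:wsx}
Let $\bar x$ be a local nonglobal minimizer of (TRS), or of ($p$-RS) with $k=1$. Every other stationary point is either a global minimizer or has a larger objective value than $\bar x$.
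\end{lem}

\subsection{Two facts on quadratic forms}
Let $H$ be symmetric, and let $P$ be the orthogonal projector onto the sum of its negative eigenspaces. We call $d$ and $d'$ \emph{$H$-aligned} if $d^THd<0$, $d'^THd'<0$, and $Pd'$ is a positive multiple of $Pd$.

The first fact is the reverse Cauchy-Schwarz inequality, also known as Acz\'el's inequality \cite{A56}. The underlying second-order cone structure of forms with one negative eigenvalue was applied to (TRS), for a different purpose, by Burer and K{\i}l{\i}n\c{c}-Karzan \cite{BK17}.
\begin{lem}\label{lem:acz}
If $d$ and $d'$ are $H$-aligned, then $-d^THd'\ge\sqrt{(d^THd)(d'^THd')}$.
\end{lem}
\begin{proof}
Split $H=H_+-H_-$ into its positive and negative parts. Let $a=\|H_-^{1/2}d\|$ and $b=\|H_+^{1/2}d\|$, and define $a',b'$ likewise. Then $a>b$, $a'>b'$, and alignment gives $d^TH_-d'=aa'$. Hence $-d^THd'\ge aa'-bb'>0$. It remains to note that
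$(aa'-bb')^2=(a^2-b^2)(a'^2-b'^2)+(ab'-a'b)^2$.
\end{proof}

\begin{lem}\label{lem:cone}
Let $H$ be positive semidefinite on $v^\perp$. If $d^THd$, $d'^THd'$, $v^Td$ and $v^Td'$ are all negative, then $d$ and $d'$ are $H$-aligned.
\end{lem}
\begin{proof}
The hypotheses force $P$ to have rank one. The quadratic form is negative on the segment from $d$ to $Pd$, so this segment misses $v^\perp$. Thus $v^TPd<0$, and likewise $v^TPd'<0$.
\end{proof}

In both problems, \eqref{idT} and \eqref{idP} show that $d^THd<0$ whenever $x$ is below $\bar x$. Two points $x,z$ below $\bar x$ are called \emph{aligned} if $x-\bar x$ and $z-\bar x$ are $H$-aligned.

\section{Below the local nonglobal minimum of (TRS)}\label{sec3}
We begin with an inequality that is valid for an arbitrary KKT point.
\begin{lem}\label{lem:T}
Let $\bar x$ be a KKT point of (TRS), and let $x,z$ be aligned points below $\bar x$. Then
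\begin{equation}\label{keyT}
\sqrt{\gamma(z)}\le\sqrt{\gamma(x)}\left(1+\frac{\varepsilon(x)^2}{4\gamma(x)^2}\right).
\end{equation}
\end{lem}
\begin{proof}
We use the standard lifting of the ball to the unit sphere of $\mathbb R^{n+1}$. Put
\[
\hat x=\big(x,\sqrt{1-\|x\|^2}\big),\quad\hat z=\big(z,\sqrt{1-\|z\|^2}\big),\quad o=(\bar x,0),\quad\hat H={\rm diag}(H,\bar\lambda).
\]
By \eqref{idT}, $\gamma(x)=-\frac12(\hat x-o)^T\hat H(\hat x-o)$, and similarly for $z$. Since $\bar\lambda\ge0$, the vectors $\hat x-o$ and $\hat z-o$ are $\hat H$-aligned. Define
\[
w=-\frac{\hat H(\hat x-o)}{2\sqrt{\gamma(x)}}=-\frac{(\nabla f(x),0)+\bar\lambda\hat x}{2\sqrt{\gamma(x)}},\qquad m=w^T\hat x.
\]
The component of $w$ orthogonal to $\hat x$ has squared norm
\begin{equation}\label{tang}
\|w\|^2-m^2=\frac{\varepsilon(x)^2}{4\gamma(x)}.
\end{equation}
We have $w^T(\hat x-o)=\sqrt{\gamma(x)}$, while Lemma \ref{lem:acz} gives $w^T(\hat z-o)\ge\sqrt{\gamma(z)}$. As $\|\hat z\|=1$ and $\|o\|\le1$, it follows that
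\[
\sqrt{\gamma(z)}-\sqrt{\gamma(x)}\le w^T(\hat z-\hat x)\le\|w\|-m,\qquad
\sqrt{\gamma(x)}=m-w^To\le\|w\|+m.
\]
Since $\|w\|-m\ge0$, these two bounds yield
$\sqrt{\gamma(x)}\big(\sqrt{\gamma(z)}-\sqrt{\gamma(x)}\big)\le\|w\|^2-m^2$. Together with \eqref{tang}, this is \eqref{keyT}.
\end{proof}

\begin{rem}\label{rem:saddle}
Suppose that $H$ has exactly one negative eigenvalue, with $\bar x$ possibly a saddle point. Then the points below $\bar x$ form at most two classes of mutually aligned points, and \eqref{keyT} holds within each class. In particular, a KKT point below $\bar x$ minimizes $f$ over its class.
\end{rem}

For a second-order point there is only one class. This gives our main result on (TRS).
\begin{thm}\label{thm:T}
Let $\bar x$ be a second-order point of (TRS), for instance its local nonglobal minimizer. For every feasible $x$ with $\gamma=f(\bar x)-f(x)>0$ and $\varepsilon=\varepsilon(x)$,
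\begin{equation}\label{mainT}
f(x)-f^*\le\frac{\varepsilon^2}{2\gamma}+\frac{\varepsilon^4}{16\gamma^3}.
\end{equation}
For every $n\ge2$, $\gamma>0$ and $\varepsilon\ge0$, the right-hand side is the supremum of $f(x)-f^*$ over all instances with a local nonglobal minimizer $\bar x$ and all feasible $x$ with these values of $\gamma$ and $\varepsilon$.
\end{thm}
\begin{proof}
Since $x$ is below $\bar x$, the matrix $H$ is not positive semidefinite. Hence $\|\bar x\|=1$, and $H$ is positive semidefinite on $\bar x^\perp$. Every feasible $z\ne\bar x$ satisfies $\bar x^T(z-\bar x)<0$. By Lemma \ref{lem:cone}, any two points below $\bar x$ are aligned. Apply Lemma \ref{lem:T} with a global minimizer as $z$. Squaring \eqref{keyT} and subtracting $\gamma$ gives \eqref{mainT}.

For sharpness consider, up to an additive constant,
\begin{equation}\label{extremal}
f_a(x)=-(x_1+a)^2,\qquad\bar x=(-1,0,\dots,0),\qquad x=\big(t,\sqrt{1-t^2},0,\dots,0\big).
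\end{equation}
For $0<a<1$, the point $\bar x$ is a local nonglobal minimizer, and for $1-2a<t\le1$,
\[
\gamma(x)=(t+1)(t+2a-1),\qquad\varepsilon(x)^2=4(t+a)^2(1-t^2),
\]
\[
f_a(x)-f_a^*=(1-t)(1+t+2a).
\]
At $a=1$, both sides of \eqref{mainT} equal $(1-t)(3+t)$, and
\[
\varepsilon(x)/\gamma(x)=2\sqrt{(1-t)/(1+t)}.
\]
This ratio decreases strictly from $+\infty$ to $0$ on $(-1,1]$, so it takes the prescribed value $\varepsilon/\gamma$ at some $t_1$. By the intermediate value theorem there are $t_a\to t_1$, as $a\uparrow1$, at which the ratio for $f_a$ takes the same value; if $\varepsilon=0$, take $t_a=1$. Multiply $f_a$ by the positive constant that makes $\gamma(x)=\gamma$. Both sides of \eqref{mainT} are homogeneous of degree one in $f$, so the left-hand side tends to the right-hand side.
\end{proof}

\begin{cor}\label{cor:T}
Let $\bar x$ be a second-order point of (TRS), and put $\Delta=f(\bar x)-f^*$.
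\begin{itemize}
\item[(i)] Every KKT point below $\bar x$ is a global minimizer.
\item[(ii)] Every $x$ below $\bar x$ satisfies the Polyak-{\L}ojasiewicz type inequality
\[
\varepsilon(x)^2\ge4\gamma(x)^{3/2}\big(\sqrt\Delta-\sqrt{\gamma(x)}\big)\ge\frac{2\gamma(x)^{3/2}}{\sqrt\Delta}\,(f(x)-f^*).
\]
\item[(iii)] With $\kappa_0=\frac12\sqrt{1+\sqrt2}\approx0.777$, every feasible $x$ satisfies
\[
\min\{f(x)-f^*,\ f(\bar x)-f(x)\}\le\kappa_0\,\varepsilon(x).
\]
\end{itemize}
The constant $\kappa_0$ is the best possible one that is independent of the instance.
\end{cor}
\begin{proof}
Part (i) is the case $\varepsilon=0$. The first inequality in (ii) is a rearrangement of \eqref{mainT}. The second follows from $f(x)-f^*=\Delta-\gamma(x)$ and $\gamma(x)\le\Delta$. For (iii), note that $\frac1{2\kappa_0}+\frac1{16\kappa_0^3}=\kappa_0$. Hence, if $\gamma>\kappa_0\varepsilon$, the right-hand side of \eqref{mainT} is at most $\kappa_0\varepsilon$. Sharpness follows from Theorem \ref{thm:T} with $\gamma=\kappa_0\varepsilon$.
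\end{proof}

\begin{rem}
Lemma \ref{lem:wsx} also excludes other KKT points on the level $f(\bar x)$ itself. This boundary case is immediate from two known facts: KKT points with equal values have equal multipliers \cite[Lemma 3.1]{WSX}, and $H$ is nonsingular at a local nonglobal minimizer \cite{M94}.
\end{rem}

\section{Below the local nonglobal minimum of ($p$-RS)}\label{sec4}
The lifting of Section \ref{sec3} is not available here. We replace it by two properties of the function $B$.
\begin{lem}\label{lem:B}
\begin{itemize}
\item[(i)] On $[\bar r,\infty)$, the function $\sqrt B$ is convex and $B(r)\ge\frac12B''(\bar r)(r-\bar r)^2$.
\item[(ii)] If $0\le r<\bar r$, then $(\bar r-r)|B'(r)|\le\big(2-(1-r/\bar r)^2\big)B(r)$.
\end{itemize}
\end{lem}
\begin{proof}
(i) We have $B'''=\phi'''>0$ on $(0,\infty)$, which gives the lower bound. The function $2BB''-B'^2$ vanishes at $\bar r$ and has derivative $2BB'''\ge0$. So it is nonnegative on $[\bar r,\infty)$, which means that $\sqrt B$ is convex there.

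(ii) The claim is additive over the terms of $\phi$, and it is trivial for $r=0$. After scaling, we may assume $\bar r=1$, $0<r<1$ and $|B'(s)|=s(1-s^q)$ on $(0,1)$, where $q>0$. Then
\[
|B'(s)|=\psi(s)b_0(s),\qquad\psi(s)=\int_0^qs^\theta\,d\theta,\qquad b_0(s)=-s\log s.
\]
Since $\psi$ is increasing, $B(r)\ge\psi(r)B_0(r)$, where $B_0(r)=\int_r^1b_0(s)\,ds$. With $\delta=1-r$, it therefore suffices to show $\delta b_0(r)\le(2-\delta^2)B_0(r)$. We have
\[
b_0(r)=\delta-\sum_{j\ge2}\frac{\delta^j}{j(j-1)},\qquad
B_0(r)=\frac{\delta^2}{2}-\sum_{j\ge2}\frac{\delta^{j+1}}{(j+1)j(j-1)},
\]
and so $2B_0(r)-\delta b_0(r)=\sum_{j\ge2}\delta^{j+1}/(j(j+1))$. Dropping the terms of degree greater than six, which are all positive, we get
\begin{align*}
(2-\delta^2)B_0(r)-\delta b_0(r)&\ge\frac{\delta^3}{120}\left(20-50\delta+26\delta^2+9\delta^3\right)\\
&=\frac{\delta^3}{120}\left(20-54\delta+38\delta^2+\delta(3\delta-2)^2\right).
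\end{align*}
The last expression is positive because $54^2<4\cdot20\cdot38$.
\end{proof}

Next comes the counterpart of Lemma \ref{lem:T}.
\begin{lem}\label{lem:P}
Let $\bar x$ be a critical point of ($p$-RS), let $x,z$ be aligned points below $\bar x$, and let $R=\max\{\|x\|,\|z\|,\|\bar x\|\}$. Then
\begin{equation}\label{keyP}
\sqrt{\gamma(z)}\le\sqrt{\gamma(x)}\left(1+\frac{R^2\|\nabla g(x)\|^2}{4\gamma(x)^2}\right).
\end{equation}
\end{lem}
\begin{proof}
Rescaling the variable and the objective preserves the form of the problem, alignment, and \eqref{keyP}. So we assume $R=1$ and $\gamma(x)=1$. Write $x=ru$ as in \eqref{idP}, and put
\[
w=-\tfrac12H(x-\bar x),\quad W=\|w\|,\quad a=-w^T\bar x,\quad\beta=B(r),\quad m=\tfrac12B'(r),
\]
\[
V=\tfrac14\|\nabla g(x)\|^2=\|w-mu\|^2.
\]
We must prove $\gamma(z)\le(1+V)^2$. By \eqref{idP} and the Cauchy-Schwarz inequality,
\begin{equation}\label{basic1}
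1+\beta=w^T(x-\bar x)=r\,w^Tu+a,\qquad a\le W\bar r.
\end{equation}
Lemma \ref{lem:acz} gives $0<w^T(z-\bar x)\le W\|z\|+a$ and
\begin{equation}\label{basic2}
\gamma(z)\le\frac{(W\|z\|+a)^2}{1+\beta}-B(\|z\|).
\end{equation}

\medskip\noindent\emph{Case 1: $r\le\bar r$.}
Put $\mu=-m\ge0$, $y=(1+\beta)^{-1/2}\in(0,1]$ and $A=W+w^Tu\ge0$. By \eqref{basic1} and \eqref{basic2}, $\sqrt{\gamma(z)}\le2Wy$. It is thus enough to show that $D:=1+V-2Wy\ge0$. Since $V=(W-\mu)^2+2\mu A$ and $1-y^2=\beta y^2$,
\begin{equation}\label{D}
D=(W-\mu-y)^2+\beta y^2-2\mu(y-A).
\end{equation}
If $\mu=0$ or $A\ge y$, we are done. Otherwise put
\[
\delta=\bar r-r\in(0,1],\qquad\tau=y-A>0,\qquad G=1-A\ge\tau.
\]
Lemma \ref{lem:B}(ii) and $\bar r\le1$ give $2\mu\delta\le(2-\delta^2)\beta$. From \eqref{basic1} and $r\le1-\delta$ we get $1+\beta\le(1-\delta)A+W\delta$. These two bounds imply
\[
\delta(W-\mu-y)\ge(G-\delta\tau)+\tfrac12\beta\delta^2,\qquad\text{where }G-\delta\tau\ge0.
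\]
Substituting in \eqref{D},
\begin{align*}
\delta^2D&\ge(G-\delta\tau)^2+\beta\delta^2(G-\delta\tau)+\beta\delta^2y^2-\delta\tau(2-\delta^2)\beta\\
&=G^2-2\tau(G+\beta)\,\delta+(\tau^2+\beta G+\beta y^2)\,\delta^2.
\end{align*}
This quadratic in $\delta$ has nonpositive discriminant provided that
\begin{equation}\label{disc}
G^2(G+y^2)\ge\tau^2(2G+\beta).
\end{equation}
Write $A=\theta y$ with $0\le\theta<1$. Then $G=1-\theta y\ge1-\theta$, and the right-hand side of \eqref{disc} equals $(1-\theta)^2(2Gy^2+1-y^2)$. So \eqref{disc} follows from the identity
\[
G(G+y^2)-(1-\theta)(2Gy^2+1-y^2)=\theta\left[(1-y)^2+(1-\theta)y^3+\theta y^2(1-y)\right],
\]
whose right-hand side is nonnegative. Hence $D\ge0$.

\medskip\noindent\emph{Case 2: $r>\bar r$.}
Now $\beta,m>0$. Put $s=\beta/m$ and $r_0=r-s$. The tangent to $\sqrt B$ at $r$ is $\rho\mapsto\sqrt{m/s}\,(\rho-r_0)$. By Lemma \ref{lem:B}(i), $\bar r\le r_0<r$ and $B(\rho)\ge\frac ms(\rho-r_0)^2$ for $\rho\ge r_0$. Let
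\[
t=\max\{\|z\|,r_0\},\quad h=t-r\ge-s,\quad\nu=W-m,\quad E=W-w^Tu\ge0,
\]
and let $J=\nu h+rE$. Then $\max\{r,t\}=1$. Using \eqref{basic1}, we find
\begin{equation}\label{VJ}
V=\nu^2+2mE,\qquad Wt+a=1+J+m(s+h).
\end{equation}
By \eqref{basic2},
\begin{equation}\label{K}
0<\gamma(z)\le\frac{(Wt+a)^2}{1+ms}-\frac ms(s+h)^2=(1+J)^2-K,\qquad K=\frac{(h-sJ)^2}{s(s+1/m)}.
\end{equation}
The positivity in \eqref{K} and $Wt+a>0$ imply $Wt+a>m(s+h)$, that is, $1+J>0$. If $J\le V$, then \eqref{K} proves the claim. So assume $J>V$, and note that $V\ge\nu^2$. It suffices to show
\begin{equation}\label{goal}
K\ge(1+J)^2-(1+V)^2=(J-V)(2+J+V).
\end{equation}
We shall use the following consequence of \eqref{VJ} and $a\le Wr_0$:
\begin{equation}\label{mlow}
1+J\le\nu(t+r_0)+2mr_0.
\end{equation}

\smallskip\noindent\emph{Case 2a: $h\le0$.} Here $r=1$ and $E=J-\nu h$. If $\nu\ge0$, then $E\ge J$, and \eqref{mlow} gives $2m\ge1+J-2\nu$. Hence
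\[
V\ge\nu^2+(1+J-2\nu)J=J+(J-\nu)^2,
\]
contrary to $J>V$. Therefore $\nu<0$, and \eqref{mlow} gives $2m\ge2mr_0>1$. It follows that
\[
V\ge\nu^2-\nu h+J\ge J-h^2/4,\qquad s(s+1/m)\le(1-r_0)(1+r_0)\le1.
\]
Moreover, $sJ-h\ge|h|(1+J)$ because $|h|\le s$. Thus $K\ge h^2(1+J)^2\ge4(J-V)(1+J)$, which implies \eqref{goal}.

\smallskip\noindent\emph{Case 2b: $h>0$.} Here $t=1$ and $h=1-r$, and \eqref{mlow} reads $1+J-\nu\le(2m+\nu)r_0$. The left-hand side is positive since $J>\nu^2$. So we may replace $r_0$ by $r$, which gives $2mr\ge1+J-\nu(1+r)$. As $rE=J-\nu h\ge0$,
\[
r^2V\ge r^2\nu^2+\big(1+J-\nu(1+r)\big)(J-\nu h)=(\nu-J)^2-\nu h+J.
\]
Consequently,
\[
r^2(V-J)\ge(\nu-J)^2-h(\nu-J)+Jhr\ge-h^2/4+Jhr.
\]
With $\xi=h/r$, this becomes
\begin{equation}\label{xi}
0<J-V\le\xi^2/4-J\xi.
\end{equation}
In particular $\xi>4J$, and $\nu h\le J$ gives $\nu r<1/4$. By \eqref{mlow} and $J\ge\nu(1-r)$, we have $2mr_0\ge1-\nu(r+r_0)>1/2$. Hence
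\[
s(s+1/m)\le(r-r_0)(r+3r_0)\le\tfrac43r^2.
\]
Also $h-sJ\ge r(\xi-J)>0$. Therefore
\[
K\ge\tfrac34(\xi-J)^2\ge\tfrac12\xi^2-2J\xi+J^2\ge2(J-V)+J^2-V^2.
\]
The second inequality uses $\xi>4J$, and the third uses \eqref{xi}. This is \eqref{goal}.
\end{proof}

We can now prove the main result on ($p$-RS).
\begin{thm}\label{thm:P}
Let $\bar x$ be a second-order point of ($p$-RS), for instance a local nonglobal minimizer, and let $x^*$ be a global minimizer. For every $x$ with $\gamma=g(\bar x)-g(x)>0$,
\begin{equation}\label{mainP}
g(x)-g^*\le\frac{\varepsilon^2}{2\gamma}+\frac{\varepsilon^4}{16\gamma^3},\qquad\text{where }\varepsilon=\max\{\|x\|,\|x^*\|\}\,\|\nabla g(x)\|.
\end{equation}
Even for $k=1$ and local nonglobal minimizers $\bar x$, one cannot replace $\varepsilon$ by $\kappa\varepsilon$ with a constant $0\le\kappa<1$ independent of $p$.
\end{thm}
\begin{proof}
Since $x$ is below $\bar x$, the matrix $H$ is not positive semidefinite. If $\bar x=0$, then $H=\nabla^2g(0)\succeq0$, so $\bar x\ne0$. With $\bar u=\bar x/\bar r$,
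\[
\nabla^2g(\bar x)=H+B''(\bar r)\bar u\bar u^T\succeq0,\qquad B''(\bar r)>0.
\]
In particular, $H$ is positive semidefinite on $\bar u^\perp$. Suppose that $d=z-\bar x$ satisfies $\bar u^Td\ge0$. Then $\|z\|-\bar r\ge\bar u^Td\ge0$, and Lemma \ref{lem:B}(i) gives
\[
-\gamma(z)\ge\tfrac12d^THd+\tfrac12B''(\bar r)(\bar u^Td)^2\ge0.
\]
So every $z$ below $\bar x$ has $\bar u^T(z-\bar x)<0$. By Lemma \ref{lem:cone}, $x$ and $x^*$ are aligned.

Next we check that $\|x^*\|>\bar r$. Suppose that $x^*=ru$ with $r\le\bar r$, and let $d=x^*-\bar x$. Then $u^Td\ge r-\bar r$ and $B'(r)\le0$, so $B'(r)u^Td\le2B(r)$ by Lemma \ref{lem:B}(ii). Now \eqref{idP} gives the contradiction
\[
0=d^T\nabla g(x^*)\le d^THd+2B(r)=-2\gamma(x^*)<0.
\]
Lemma \ref{lem:P} with $z=x^*$ therefore yields \eqref{mainP}.

For the last assertion, let $n=2$, $a,t\in(0,1)$ and $g_p(x)=-(x_1+a)^2+\frac1p\|x\|^p$, and let $p\to\infty$. The global minimum tends to $-(1+a)^2$, and $\|x^*\|\to1$. The minimum over the half-plane $x_1\le-a$ tends to $-(1-a)^2<0$, while $g_p\ge0$ on the line $x_1=-a$. So for large $p$ it is attained at a local nonglobal minimizer $\bar x$. Take $x=r_p(t,\sqrt{1-t^2})$, where $r_p$ is the positive root of $r^{p-1}=2t(rt+a)$. Then $r_p\to1$, the radial derivative vanishes at $x$, and
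\[
\|\nabla g_p(x)\|=2(r_pt+a)\sqrt{1-t^2}.
\]
Thus $\gamma$, $\varepsilon$ and $g_p(x)-g_p^*$ converge to the corresponding quantities for \eqref{extremal}. As $a\uparrow1$, those approach equality in \eqref{mainT} with $\varepsilon>0$.
\end{proof}

The proof of Corollary \ref{cor:T} applies without change to \eqref{mainP}.
\begin{cor}\label{cor:P}
Let $\bar x$ be a second-order point of ($p$-RS), and let $R=\max\{\|x\|,\|x^*\|\}$. Every critical point below $\bar x$ is a global minimizer, and every $x\in\mathbb R^n$ satisfies
\[
\min\{g(x)-g^*,\ g(\bar x)-g(x)\}\le\kappa_0R\,\|\nabla g(x)\|.
\]
If $x$ is below $\bar x$, then
\[
R^2\|\nabla g(x)\|^2\ge\frac{2\gamma(x)^{3/2}}{\sqrt{g(\bar x)-g^*}}\,(g(x)-g^*).
\]
\end{cor}

\section{Below the local nonglobal minima of (CDT)}\label{sec5}
Consider
\[
({\rm CDT})\qquad\min\{F(x):\ G_1(x)\le0,\ G_2(x)\le0\},
\]
where $F$ is quadratic, $G_1,G_2$ are strictly convex quadratics, and a strictly feasible point exists. Conjecture 5.1 of \cite{WSX} asserts that exactly one KKT value lies below the smallest local nonglobal minimum, both for (CDT) and for a quadratic objective with one quartic constraint. Both assertions fail in the plane.

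\begin{exa}[two discs]\label{ex:disc}
Minimize $F=-6x_1^2+15x_1-4x_2^2$ subject to $x_1^2+x_2^2\le16$ and $(x_1-3)^2+x_2^2\le25$. Since $F$ decreases strictly in $x_2^2$, the local minimizers correspond to those of
\[
\min_{x_2}F=\begin{cases}-2x_1^2-9x_1-64,&-2\le x_1\le0,\\ -2x_1^2+15x_1-64,&0\le x_1\le4.\end{cases}
\]
These are $x_1=0$, with value $-64$, and $x_1=4$, with value $-36$. However, $(-2,0)$ is a KKT point, with multiplier $39/10$ for the second constraint, and its value is $-54$.
\end{exa}

\begin{exa}[a convex quartic constraint]\label{ex:quartic}
Minimize $F=-4x_1^2+3x_1-2x_2^2$ subject to $x_1^4-x_1+x_2^2\le0$. The same reduction gives $2x_1^4-4x_1^2+x_1$ on $[0,1]$. Its derivative is convex there, positive at $0$ and $1$, and negative at $1/2$. So $x_1=0$ gives the only local nonglobal minimum, with value $0$, and the global minimum is less than $-1$. The point $(1,0)$ is a KKT point with multiplier $5/3$ and value $-1$.
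\end{exa}

In higher dimensions the conjecture fails by as much as the total number of KKT values allows, up to a constant factor. The construction uses the substitution $s_i=y_i^2$, familiar from hidden convexity \cite{BT96}. The upper bound is a routine degree count; see \cite{NR09} for the count with generic data.

\begin{thm}\label{thm:CDT}
For every $n\ge3$, there is an instance of (CDT) in $\mathbb R^n$ that has a local nonglobal minimizer and at least $\lfloor(n-1)^2/4\rfloor$ distinct KKT values smaller than every local nonglobal minimum. No instance in $\mathbb R^n$ has more than $2n^2+10n+9$ distinct KKT values.
\end{thm}
\begin{proof}
Choose $\beta_1,\dots,\beta_{n-1}$ so that the numbers $1/|\beta_i|$ are distinct primes and exactly $\lfloor(n-1)/2\rfloor$ of the $\beta_i$ are negative. For $x=(t,y)\in\mathbb R\times\mathbb R^{n-1}$ and a small $\eta\in(0,1]$, define
\[
G_1=t^2+\|y\|^2-1,\qquad G_2=G_1+5t^2-6t+\sum_i\beta_iy_i^2,
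\]
\[
F=t^2+\eta\sum_i\beta_i^2y_i^2-G_1-G_2.
\]
Since $|\beta_i|\le1/2$, both constraints are strictly convex, and the origin is strictly feasible. Write the multipliers as $(\lambda_1,\lambda_2)=(1-u+v,1-v)$. The Lagrangian is then
\begin{equation}\label{Lag}
L=(1-u-5v)t^2+6vt+u+\sum_i(\eta\beta_i^2-u-v\beta_i)y_i^2.
\end{equation}

\emph{Many small KKT values.} For $\beta_i<0<\beta_j$, take
\[
u=-\eta\beta_i\beta_j,\qquad v=\eta(\beta_i+\beta_j),\qquad t=-\frac{3v}{1-u-5v}.
\]
The coefficients of $y_i^2$ and $y_j^2$ in \eqref{Lag} vanish, so $L$ is stationary at $(t,y)$ whenever $y$ is supported on $\{i,j\}$. Both constraints are active if
\[
y_i^2+y_j^2=1-t^2,\qquad\beta_iy_i^2+\beta_jy_j^2=6t-5t^2.
\]
This nonsingular linear system in $(y_i^2,y_j^2)$ has a positive solution for $t=0$, and hence for small $\eta$. For small $\eta$, the multipliers are positive as well. We obtain a KKT point with value
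\[
u-\frac{9v^2}{1-u-5v}=\eta|\beta_i\beta_j|+O(\eta^2).
\]
There are $\lfloor(n-1)^2/4\rfloor$ such pairs, and their products $|\beta_i\beta_j|$ are distinct. Fix $\eta$ so small that all these values are distinct and less than $1/100$.

\emph{A local nonglobal minimizer.} At $(t,y)=(1,0)$ we have $G_1=0$, $G_2=-1$ and $F=2$. The KKT conditions hold with $u=-1$, $v=1$, that is, with $(\lambda_1,\lambda_2)=(3,0)$. The tangent space is $\{t=0\}$, and the coefficients $\eta\beta_i^2+1-\beta_i$ in \eqref{Lag} are positive. By the second-order sufficient condition, this point is a strict local minimizer. It is not global, by the previous step.

\emph{No small local nonglobal minimum.} Let $(t,y)$ be a local minimizer with $F\le1/100$. On the feasible set, $F\ge t^2$ and $F\ge-G_1$. Hence $|t|\le1/10$, and $y_j\ne0$ for some $j$. With $s_i=y_i^2$, the point $(t,s)$ is a local minimizer of the corresponding problem with $s\ge0$. That problem has convex constraints and a strictly feasible point. So there are multipliers $\lambda_1,\lambda_2\ge0$, satisfying complementarity, such that
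\[
(1-u-5v)t+3v=0,\qquad\eta\beta_i^2-u-v\beta_i\ge0\quad\text{for all }i,
\]
with equality whenever $y_i\ne0$. Eliminating $u=\eta\beta_j^2-v\beta_j$ gives
\[
v\big(3-(5-\beta_j)t\big)=-(1-\eta\beta_j^2)t,
\]
so that $|v|<1/20$. Therefore
\[
1-u-5v=1-\eta\beta_j^2-(5-\beta_j)v\ge\tfrac34-\tfrac{11}{40}>0.
\]
Thus $L$ is convex and stationary at $(t,y)$, and $(t,y)$ is a global minimizer. Every local nonglobal minimum therefore exceeds $1/100$, which proves the first assertion.

\emph{The upper bound.} Let $I\subseteq\{1,2\}$ have $l$ elements. A KKT point with active set $I$ gives a critical point of the polynomial $L_I(x,\lambda)=F(x)+\sum_{i\in I}\lambda_iG_i(x)$, with the same value. A polynomial is constant on each irreducible component of its complex critical set, so it suffices to count these components.

The map $(x,\lambda)\mapsto(x,\lambda,\lambda\otimes x)$ identifies $\mathbb C^{n+l}$ with an affine part of the Segre variety $\mathbb P^n\times\mathbb P^l$, which has degree $\binom{n+l}{l}$. In these coordinates the critical set is cut out by $n$ equations of degree at most one and $l$ equations of degree two. B\'ezout's inequality \cite[Theorem 1]{H83} states that $\deg(X\cap Y)\le\deg X\cdot\deg Y$ for affine algebraic sets, where $\deg$ is the sum of the degrees of all irreducible components. So there are at most $2^l\binom{n+l}{l}$ components. Summing over $I$ gives
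\[
1+4(n+1)+2(n+1)(n+2)=2n^2+10n+9.\qedhere
\]
\end{proof}

\section{Conclusion and discussions}\label{sec6}
The second-smallest-value property of the local nonglobal minimum is the zero-residual case of a gradient inequality with universal constants. For (TRS) the inequality is optimal for every depth and every residual. For ($p$-RS) it holds for all exponents and all positive combinations of them, and its constant is optimal among those independent of $p$. With a second ellipsoid or a quartic constraint, even the zero-residual case is false, and for (CDT) the worst-case number of KKT values below the smallest local nonglobal minimum is $\Theta(n^2)$.

Three questions remain open. We do not claim that \eqref{mainP} is sharp for a fixed $p$, and the optimal bound for the Nesterov-Polyak subproblem would be of particular interest. We do not know whether $\max\{\|x\|,\|x^*\|\}$ in \eqref{mainP} can be replaced by $\|x^*\|$. Finally, Theorem \ref{thm:CDT} leaves a gap between the leading constants $1/4$ and $2$.

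\end{document}
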